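\documentclass[preprint,12pt,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\renewcommand{\phi}{\varphi}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\proofref}[1]{\par\noindent See \ref{#1} for the proof.\par}

\begin{document}
\begin{frontmatter}
\title{When Local Gain Learning Finds the True Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Score-product rules judge the gain of a score-driven filter at the states that
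the learner has itself produced. We ask when this local criterion recovers the
true filter. In the Gaussian location model, a linear class of gain matrices is
free of spurious locally optimal gains if and only if it is closed under left
multiplication. Scalar and diagonal gains fail in every dimension above one. With
an unrestricted gain, a least-squares form of the score-product rule has small
local regret in all quadratic norms at once, including the unknown norm in which
the true filter contracts. This gives the optimal $O(\log T)$ policy regret for
correctly specified, contractive, bounded-score filters of any order, with unknown
intercept, persistence and gain. For moving gains, the minimax rate is attained up
to a logarithmic factor. The recursion also learns the Kalman predictor of a
non-explosive Gaussian system, unit roots included, with $O(\log T)$ regret and
fixed memory. No positive-real condition, projection or excitation assumption is
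needed.
\end{abstract}
\end{frontmatter}

\section{Introduction}
A score-driven filter \cite{creal,harvey} moves its state by a gain times the
scaled score of the latest observation. Blasques et al.~\cite{blasques} let the
gain respond to the product of consecutive scores. Lillo, Livieri and
Palmari~\cite{llp} identify this product as the descent direction of a one-step
predictive loss and prove regret bounds for the resulting mirror updates. In the
local-level model they interpret the procedure as learning the Kalman gain.

As they point out, their regret is \emph{local}. A competing gain is evaluated at
the learner's state and score, and never along the path that it would have
generated. A forecaster cares about the second comparison, the \emph{policy}
regret. The local loss is often convex, whereas the loss of a complete filter is
generally not convex in the gain. Livieri and Palmari~\cite{traces} differentiate
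the complete loss by eligibility traces and show that the score product is a
one-step truncation of its gradient. We ask when the local signal is nevertheless
enough to find the true filter, and at what rate.

The answer has three parts.
\begin{enumerate}
\item \emph{The gain classes for which local optimality is reliable.} A stable
constant gain can be locally optimal and still have linear policy regret, in a
correctly specified Gaussian model. Theorem~\ref{thm:class} determines exactly
which linear gain classes exclude this. Among classes that contain an invertible
matrix, only the class of all matrices does.
\item \emph{Optimal policy regret from local updates.} Multivariate least squares
does not depend on the norm used to measure its residuals. One run therefore
controls local regret in every quadratic norm. In a norm that the true filter
contracts, local regret bounds policy regret, and the learner never needs to know
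that norm. We obtain $O(\log T)$ policy regret for nonlinear, multivariate and
higher-order filters (Theorem~\ref{thm:static}). For gains of total variation
$V_T$ we obtain $O(\log T+T^{1/3}(V_T\log T)^{2/3})$
(Theorem~\ref{thm:dynamic}). The first order is optimal, and the second is optimal
up to $(\log T)^{2/3}$.
\item \emph{Online learning of the Kalman filter.} For an unknown non-explosive
Gaussian system, the recursion has $O(\log T)$ regret against the Kalman
predictor. Its memory and its cost per date do not grow with $T$
(Theorem~\ref{thm:kalman}).
\end{enumerate}

The closest algorithm is the predictive state inference machine of Sun et
al.~\cite{psim}. From it we take the idea of regressing a block of future
observations on the learner's previous forecast of such a block. Using forecasts
as the state goes back to Akaike~\cite{akaike}. For a stationary filter, the bound
in \cite{psim} is relative to the best regression on states generated by the
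learner, so it is local in the same sense as \cite{llp}. Donker van Heel et
al.~\cite{donker} use contraction in a weighted norm to obtain stability and
tracking bounds for score-driven filters with given parameters.

Regression on one's own residuals is also the principle of extended least
squares. That method has logarithmic guarantees under a strict positive-real
condition \cite{laiwei} and can fail to converge without it \cite{lsg}. The
condition has been relaxed by long horizons \cite{mosca}, by overparametrisation
\cite{moore} and by growing lags \cite{guohuang}. Here the size of the regression
depends only on the dimensions of the model. For stationary identifiable ARMA
models, logarithmic excess loss is known for prediction-error estimators
\cite{rissanen,gerencser}. For general non-explosive systems, polylogarithmic
regret was proved in \cite{tsiamis,ghai,slip}. The best horizon dependence that we
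know for an efficient method is $O(\log^3T)$, due to Qian and Zheng~\cite{qian};
see also \cite{ye}, and \cite{pai} for non-stochastic disturbances. The method of
\cite{qian} uses a regressor whose length grows like $\log T$.

Section~\ref{sec:setting} defines the two regrets and Section~\ref{sec:class}
classifies the gain classes. Section~\ref{sec:ls} constructs the learner.
Sections~\ref{sec:policy} and~\ref{sec:kalman} give the policy bounds, and
Section~\ref{sec:conclusion} discusses their scope.

\section{Local and policy regret for score-driven filters}\label{sec:setting}
\paragraph{\textbf{Notation and conventions}}
Let $\F_t=\sigma(y_1,\dots,y_t)$ and $\E_t=\E[\,\cdot\mid\F_t]$. We write
$|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm,
$\|\cdot\|_r$ for the $L^r$ norm and $\rho(\cdot)$ for the spectral radius.
Matrices carry the trace inner product. For $W\succ0$, put $|x|_W^2=x^\top Wx$ and
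$|\Theta|_W^2=\tr(\Theta^\top W\Theta)$. The constant $C$ may change between
occurrences. It may depend on the model, but not on a date, horizon, variation
budget, moment order or confidence level.

\subsection{Setting and assumptions}
Given $\F_{t-1}$, the observation $y_t$ has law $P_{\mu_t}$ with density
$p(\cdot\mid\mu_t)$, where
\begin{equation}\label{eq:model}
 \mu_t=Z\lambda_t\in\R^m,\qquad
 \lambda_{t+1}=c+B\lambda_t+A_t\,d(y_t,\mu_t)\in\R^n .
\end{equation}
Here $d$ is the scaled score. The matrix $Z$ allows for several lags or
components, and $Z=I$ gives the first-order filter. The quantities
$\lambda_1,c,B,Z$ and $(A_t)$ are deterministic. The learner of
Section~\ref{sec:ls} knows none of them. It knows $p$, $d$ and $n$. Since the
state can be padded with zeros, $n$ may be any upper bound on the true dimension.

The following two assumptions are used for the nonlinear results. The Gaussian
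results of Sections~\ref{sec:class} and~\ref{sec:kalman} have their own hypotheses.

\begin{assumption}[Observation model]\label{ass:obs}
The matrix $Z$ has rank $m$. There are a known function $u$ and constants $M,L$
such that, for all $\mu,\mu'\in\R^m$ and all $t$:
\begin{itemize}
\item[(i)] $\int d(y,\mu)\,P_\mu(\mathrm dy)=0$ and
$\int u(y)\,P_\mu(\mathrm dy)=\mu$;
\item[(ii)] $|d|\le M$, $\|A_t\|\le M$ and
$\E_{t-1}\sum_{j=0}^{n-1}|u(y_{t+j})|^2\le M^2$ almost surely;
\item[(iii)] $\mathsf{KL}(P_\mu,P_{\mu'})\le L|\mu-\mu'|^2$.
\end{itemize}
\end{assumption}

\begin{assumption}[Mean-square contraction in some norm]\label{ass:con}
There are $W_0\succ0$ and $\tau\in(0,1)$ such that, for all $t$, $\mu\in\R^m$ and
$\xi\in\R^n$,
\[
 \int\bigl|B\xi+A_t\{d(y,\mu+Z\xi)-d(y,\mu)\}\bigr|_{W_0}^2\,P_\mu(\mathrm dy)
 \le\tau|\xi|_{W_0}^2 .
\]
\end{assumption}
Assumption~\ref{ass:con} is a mean-square weakening of the exponential stability
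in \cite[Definition~1]{donker}. It concerns only the true filter. The learner does
not know $W_0$, $\tau$, $M$ or $L$.

\begin{example}[Student-$t$ filters of any order]\label{ex:t}
Let $m=1$, $Z\ne0$, $A_t=A$ and $\rho(B)<1$, and let $\varepsilon_t$ be independent
Student-$t$ variables with $\nu$ degrees of freedom. In the location model
$y_t=\mu_t+\varepsilon_t$ with $\nu>2$, take $u(y)=y$ and
$d=(y-\mu)/\{1+(y-\mu)^2/\nu\}$. In the volatility model
$y_t=e^{\mu_t/2}\varepsilon_t$, take $u(y)=\log y^2-\E\log\varepsilon_1^2$ and
$d=(\nu+1)y^2/(\nu e^\mu+y^2)-1$. In both models the score, the state and
$\partial_\mu^2\log p$ are bounded, so Assumption~\ref{ass:obs} holds. The
derivative $\partial_\mu d$ lies in $[-1,1/8]$ and in $[-(\nu+1)/4,0]$,
respectively. By convexity, Assumption~\ref{ass:con} holds if some quadratic norm
makes $B+sAZ$ a strict contraction at both endpoints $s$ of that interval.
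\end{example}

\subsection{The two benchmarks}
For a filter with state $\hat\lambda_t$, the local loss of a gain $A$ in
\cite{llp} is
\begin{equation}\label{eq:local}
 L_{t+1}(A)=-\log p\bigl(y_{t+1}\mid
 Z\{c+B\hat\lambda_t+A\,d(y_t,Z\hat\lambda_t)\}\bigr).
\end{equation}
The policy regret of $\F_{t-1}$-measurable forecasts $\hat\mu_t$ is
\[
 R_T=\sum_{t=1}^T\{\log p(y_t\mid\mu_t)-\log p(y_t\mid\hat\mu_t)\}.
\]
Its mean is $\sum_t\E\,\mathsf{KL}(P_{\mu_t},P_{\hat\mu_t})$. The true filter
minimises expected log loss. Hence $\E R_T$ also bounds the expected regret
against any other non-anticipating filter, run along its own counterfactual path.

\section{Gain classes without spurious gains}\label{sec:class}
The linear loadings of \cite{llp} restrict the gain to a linear space $\G$ of
matrices, such as the scalar or the diagonal ones. We test such a class on the
Gaussian location model with inverse-Fisher scaling,
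\begin{equation}\label{eq:gauss}
 y_t=\lambda_t+\varepsilon_t,\qquad
 \lambda_{t+1}=B\lambda_t+A^\star\varepsilon_t,\qquad
 \varepsilon_t\overset{\rm iid}{\sim}\mathcal N(0,\Sigma),
\end{equation}
where $\Sigma\succ0$, $A^\star\in\G$, $\rho(B)<1$ and $\rho(B-A^\star)<1$. The
filter with gain $A$ is
$\hat\lambda_{t+1}=B\hat\lambda_t+A(y_t-\hat\lambda_t)$, with
$\hat\lambda_1=\lambda_1$. Everything except its gain is correct.

\begin{definition}[Spurious gain]
A gain $A\in\G$ is spurious if $A\ne A^\star$, $\rho(B-A)<1$, and the local losses
\eqref{eq:local} along its own path satisfy
\[
 \sum_{t\ge1}\ \sup_{A'\in\G}\E[L_{t+1}(A)-L_{t+1}(A')]<\infty .
\]
\end{definition}
Such a gain has bounded expected local regret against every deterministic path of
gains in $\G$.

\begin{theorem}[Classification of gain classes]\label{thm:class}
A spurious gain has expected policy regret of order $T$. A linear space
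$\G\subset\R^{m\times m}$ has no spurious gain in any model \eqref{eq:gauss} if and
only if
\[
 \G=\{X\Pi:X\in\R^{m\times m}\}
\]
for an orthogonal projection $\Pi$.
\end{theorem}
\proofref{app:class}
These are exactly the classes closed under left multiplication. A reliable class
may ignore some directions of the score, but it must be free to send the others
to any direction of the state. For $m\ge2$, the scalar, diagonal, triangular and
symmetric classes all fail. The next example shows that the loss can be large and
that a spurious gain can attract the mean score-product dynamics.

\begin{example}[An attracting spurious gain]
Let $\Sigma=I_2$, $A^\star=0.1\,I_2$ and
$B=\left(\begin{smallmatrix}0.9&3\\0&0.4\end{smallmatrix}\right)$. Every scalar
gain $\alpha\in[0,1]$ gives a stable filter. Put $a=\alpha-0.1$, $r=0.9-\alpha$ and
$s=0.4-\alpha$. By the AR(1) and AR(2) autocovariance formulas, the stationary mean
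of the product of consecutive scores is
\[
 a^2\Bigl\{\frac r{1-r^2}+\frac s{1-s^2}
 +\frac{9(r+s)}{(1-r^2)(1-s^2)(1-rs)}\Bigr\}-2a .
\]
It vanishes at $\alpha=0.4$, where its slope is $-1.44$. The stationary mean
squared forecast error there is $3.29$, against $2$ at the true gain.
\end{example}

\section{The score product as a least-squares update}\label{sec:ls}
Theorem~\ref{thm:class} tells us to learn the whole gain matrix. When $n>m$, each
coordinate of the state also needs an observable target. Define
\[
 Y_t=\bigl(u(y_t),\dots,u(y_{t+n-1})\bigr)\in\R^{nm},\qquad z_t=\E_{t-1}Y_t .
\]
Let $J$ extract the first block, so that $Jz_t=\mu_t$, and put
\[
 \psi_t(z)=\bigl(1,\ z,\ d(y_t,Jz)\bigr).
\]
In these coordinates the true filter is linear in its parameters, and it remains a
contraction.

\begin{proposition}[Predictive-state form]\label{prop:lift}
Under Assumptions~\ref{ass:obs} and~\ref{ass:con}, there are $W\succ0$ and fixed
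matrices $\Theta^0,O$ such that $\Theta_t^\star=(\Theta^0,\,OA_t)$ satisfies
\[
 \E_{t-1}|\Theta_t^\star\psi_t(x)-z_{t+1}|_W^2\le\tau|x-z_t|_W^2
\]
for every $\F_{t-1}$-measurable $x\in\R^{nm}$.
\end{proposition}
\proofref{app:lift}

Let $\phi_t\in\R^k$ be $\F_t$-measurable features, let $a_t\in\R^{nm}$ be an
$\F_t$-measurable \emph{anchor}, and let $\kappa>0$. At the first $n$ dates set
$\Theta_t=0$ and $\Gamma_{t-n}=\kappa I$. The recursion is
\begin{equation}\label{eq:rec}
\begin{aligned}
 \Gamma_t&=\Gamma_{t-n}+\phi_t\phi_t^\top,\qquad
 h_t=\phi_t^\top\Gamma_t^{-1}\phi_t\in[0,1),\\
 \hat z_{t+1}&=(1-h_t)\Theta_t\phi_t+h_ta_t,\\
 \Theta_{t+n}&=\Theta_t+(Y_{t+1}-\Theta_t\phi_t)\,\phi_t^\top\Gamma_t^{-1}.
\end{aligned}
\end{equation}
The last line is feasible because $Y_{t+1}$ is complete at date $t+n$. The
\emph{learned filter} closes the loop by taking
\begin{equation}\label{eq:loop}
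 \phi_t=\psi_t(\hat z_t),\qquad \hat\mu_t=J\hat z_t .
\end{equation}
The update multiplies the next forecast errors by a feature vector that contains
the current scaled score. It is thus a matrix form of the score-product rule, with
a Newton step size. In Gaussian location models those errors are themselves
scaled scores. In other models $u(y)-\mu$ takes the place of the next score. No
derivative is propagated through the filter. With rank-one updates of
$\Gamma_t^{-1}$, the method stores $O(n^3m^2)$ numbers and uses $O(n^2m^2)$
operations per date.

As a regression method, \eqref{eq:rec} is the Vovk--Azoury--Warmuth forecaster
\cite{vovk,azoury} with a hint \cite{jacobsen}, run in $n$ interleaved copies
\cite{weinberger}. The next bound is the standard one for that forecaster. What
matters here is that it holds for all $W$ on a single run.

\begin{proposition}[Local regret in every quadratic norm]\label{prop:local}
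For all data, every matrix $\Theta$ and every $W\succ0$,
\[
 \sum_{t=1}^T\bigl\{|Y_{t+1}-\hat z_{t+1}|_W^2-|Y_{t+1}-\Theta\phi_t|_W^2\bigr\}
 \le n\kappa|\Theta|_W^2+\sum_{t=1}^Th_t|Y_{t+1}-a_t|_W^2 .
\]
Moreover, $\sum_{t\le T}h_t\le nk\log(1+\kappa^{-1}\sum_{t\le T}|\phi_t|^2)$. If
$a_t=0$, then $|\hat z_{t+1}|^2\le\sum_{s<t}|Y_{s+1}|^2$.
\end{proposition}
\proofref{app:local}

\section{Policy regret for constant and moving gains}\label{sec:policy}
The true parameters, applied for one step to the learner's state, remove a fixed
fraction of the learner's error. A learner that keeps up with this local
competitor cannot therefore carry much error.

\begin{proposition}[Local regret bounds filtering error]\label{prop:transfer}
Let $Y_t$ be square integrable and $z_t=\E_{t-1}Y_t$. Let $\hat z_t$ and
$\tilde z_t$ be square integrable and $\F_{t-1}$-measurable. Suppose that
$\E|\tilde z_{t+1}-z_{t+1}|_W^2\le\tau\,\E|\hat z_t-z_t|_W^2+\beta_t$ with
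$0\le\tau<1$. Then
\begin{align*}
 (1-\tau)\sum_{t=1}^{T}\E|\hat z_t-z_t|_W^2
 \le{}&\E|\hat z_1-z_1|_W^2+\sum_{t=1}^T\beta_t\\
 &+\sum_{t=1}^T\E\bigl[|Y_{t+1}-\hat z_{t+1}|_W^2-|Y_{t+1}-\tilde z_{t+1}|_W^2\bigr].
\end{align*}
\end{proposition}
\proofref{app:transfer}

\begin{theorem}[Logarithmic policy regret]\label{thm:static}
Let Assumptions~\ref{ass:obs} and~\ref{ass:con} hold with a constant gain. Run
\eqref{eq:rec}--\eqref{eq:loop} with $\kappa=1$, $a_t=0$ and $\hat z_1=0$. Let $W$
and $\Theta^\star$ be as in Proposition~\ref{prop:lift}, and put $k=1+(n+1)m$.
Then, for every $T\ge1$,
\[
 \E R_T\le\frac{L\|W^{-1}\|}{1-\tau}
 \Bigl[n|\Theta^\star|_W^2+\|W\|M^2\bigl\{1+nk\log(1+T+M^2T^2)\bigr\}\Bigr].
\]
\end{theorem}
\proofref{app:static}
The method has no tuning parameter other than $n$. The theorem requires no
identifiability, stationarity or good starting value. It also does not require
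the intermediate estimates to define invertible filters.

For moving gains we arrange copies of the recursion on a dyadic tree, in the
spirit of \cite{veness}. Fix $T$ and put $j_*=\lceil\log_2T\rceil$. Level $0$
forecasts $\hat z^{\,0}_{t+1}=0$. Level $j\in\{1,\dots,j_*\}$ cuts
$\{1,\dots,T\}$ into consecutive blocks of length $2^j$, the last possibly
shorter. On each block it runs a fresh copy of \eqref{eq:rec} with $\kappa=1$,
$a_t=0$ and features $(\phi_t,\hat z^{\,j-1}_{t+1})$, and it outputs
$\hat z^{\,j}_{t+1}$. Set $\hat z_1=0$ and $\hat z_{t+1}=\hat z^{\,j_*}_{t+1}$.
All levels share the vector $\phi_t$ from \eqref{eq:loop}.

\begin{theorem}[Dynamic policy regret]\label{thm:dynamic}
Let Assumptions~\ref{ass:obs} and~\ref{ass:con} hold, and put
$V_T=\sum_{t<T}\|A_{t+1}-A_t\|$. The filter just described, which does not know
$V_T$, satisfies
\[
 \E R_T\le C\bigl\{\log(eT)+T^{1/3}(V_T\log(eT))^{2/3}\bigr\}.
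\]
\end{theorem}
\proofref{app:dynamic}

The exponents are those of total-variation forecasting \cite{baby}. They cannot be
improved for gains either.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $n=m=Z=1$, $c=B=\lambda_1=0$ and $A_t\in[0,1/2]$. Take either the Student-$t$
location model of Example~\ref{ex:t} or the standard Gaussian location model with
$d=y-\mu$. There are $c_0,C>0$ such that the following holds for every
forecaster, every $T\ge2$ and every $V\in[0,T]$. Some constant gain gives
$\E R_T\ge\frac12\log T-C$, and some gain path with $V_T\le V$ gives
$\E R_T\ge c_0T^{1/3}V^{2/3}-1$.
\end{proposition}
\proofref{app:lower}

\section{Learning the Kalman filter}\label{sec:kalman}
With Gaussian observations, $u(y)=y$ and $d=y-\mu$, model \eqref{eq:model} becomes
\begin{equation}\label{eq:innov}
 y_t=Z\lambda_t+\varepsilon_t,\qquad
 \lambda_{t+1}=c+B\lambda_t+A\varepsilon_t,\qquad
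 \varepsilon_t\overset{\rm iid}{\sim}\mathcal N(0,\Sigma).
\end{equation}
This is the innovation form of a linear state-space model whose Kalman filter is
in steady state. The matrix $A$ is the Kalman gain and $\mu_t=Z\lambda_t$ is the
Kalman predictor. We allow $B$ to have unknown eigenvalues on the unit circle,
with arbitrary Jordan blocks. Local levels, trends and seasonal components are
therefore included.

The observations may now grow polynomially, so zero is a poor anchor. We use a
short autoregression instead. Put $\omega_t=(1,y_t,\dots,y_{t-n+1})$, with $y_s=0$
for $s\le0$, and $I_t=\{1\le s<t:s\equiv t\bmod n\}$. Set $a_0=0$ and
\begin{equation}\label{eq:anchor}
 a_t=\Bigl(\sum_{s\in I_t}Y_{s+1}\omega_s^\top\Bigr)U_t^{-1}\omega_t,\qquad
 U_t=I+\sum_{s\in I_t}\omega_s\omega_s^\top .
\end{equation}
Let $T_0=1$ and $T_i=2^{2^i}$ for $i\ge1$. At date $T_i$, set
$\hat z_{T_i}=a_{T_i-1}$ and restart \eqref{eq:rec}--\eqref{eq:loop} with
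$\kappa=2^i$. The anchor is never restarted. Storage and cost per date remain
$O(n^3m^2)$ and $O(n^2m^2)$, and the only input besides the data is $n$.

\begin{theorem}[Logarithmic regret against the Kalman predictor]\label{thm:kalman}
Suppose that \eqref{eq:innov} holds with $\rho(B)\le1$ and $\rho(B-AZ)<1$. For all
integers $T,r\ge1$,
\[
 \Bigl\|\sum_{t=1}^T|\hat\mu_t-\mu_t|^2\Bigr\|_r\le Cr^C\log(eT).
\]
The regret $\sum_{t\le T}\{|y_t-\hat\mu_t|^2-|y_t-\mu_t|^2\}$ has mean at most
$C\log(eT)$. For each $\delta\in(0,1)$, it is at most
$C\{\log(e/\delta)\}^C\log(eT)$ with probability at least $1-\delta$.
\end{theorem}
\proofref{app:kalman}
The Gaussian case of Proposition~\ref{prop:lower} shows that the order $\log T$ is
optimal. The main difficulty is the sum $\sum_th_t|Y_{t+1}-a_t|^2$. Bounding the
second factor by its maximum would lose a logarithm, and $h_t$ depends on the
learner's own errors. The proof compares $h_t$ with the leverage of the true
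features, which it bounds without any excitation condition.

\begin{remark}[The positive-real condition]
Extended least squares fits only the one-step forecast. Its analysis must then
control the whole state error through that one output, which leads to a
positive-real condition. Recursion \eqref{eq:rec} fits all $n$ forecast horizons
on common features. The analysis can therefore use a Lyapunov norm of the true
filter, and every stable linear filter has one.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Whether local gain learning is reliable depends on the gain class. Scalar and
diagonal gains can be locally optimal at a wrong filter. An unrestricted gain,
learned by least squares in predictive-state coordinates, attains the optimal
order of policy regret and recovers the Kalman predictor with fixed memory.

The results assume correct specification and a known bound on the state
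dimension. The nonlinear theorems need a bounded score, an unbiased proxy $u$ and
contraction in a quadratic norm, which must be common to all dates when the gain
moves. The constants deteriorate as the contraction weakens, and our bound on the
constant in Theorem~\ref{thm:kalman} is exponential in the dimension. We make no
claim that the leading constants are efficient.

\appendix
\section{Proofs}

\subsection{Proof for Section~\ref{sec:class}: gain classes}\label{app:class}
\begin{proof}[Proof of Theorem~\ref{thm:class}]
\emph{Step 1: an algebraic criterion.} Let $A\in\G$, and put $\Phi=B-A$ and
$\Delta=A^\star-A$. Suppose that $\rho(\Phi)<1$. The error
$x_t=\lambda_t-\hat\lambda_t$ obeys $x_{t+1}=\Phi x_t+\Delta\varepsilon_t$. Its
covariance $P_t$ converges geometrically to the solution of
\[
 P=\Phi P\Phi^\top+\Delta\Sigma\Delta^\top .
\]
We have $\E R_T=\frac12\sum_t\tr(\Sigma^{-1}P_t)$, and
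$P_t\succeq\Delta\Sigma\Delta^\top$ for $t\ge2$. This proves the first claim.

Let $e_t=x_t+\varepsilon_t$. Then
$N_t=\E[e_{t+1}e_t^\top]=\Phi P_t+\Delta\Sigma$ converges geometrically to
$N=\Phi P+\Delta\Sigma$, and
\[
 \E[L_{t+1}(A)-L_{t+1}(A+X)]
 =\langle X,\Sigma^{-1}N_t\rangle
 -\tfrac12\tr\{\Sigma^{-1}X(\Sigma+P_t)X^\top\}.
\]
Up to constant factors, the supremum over $X\in\G$ is the squared norm of the
projection of $\Sigma^{-1}N_t$ onto $\G$. Hence $A$ is spurious exactly when
$\Delta\ne0$ and $\Sigma^{-1}N\perp\G$.

\medskip\noindent
\emph{Step 2: sufficiency.} Let $\G=\{X\Pi\}$ and $\Sigma^{-1}N\perp\G$. Then
$N\Pi=0$. Since $\Delta=\Delta\Pi$, we get $N\Delta^\top=0$, that is,
$\Phi P\Delta^\top=-\Delta\Sigma\Delta^\top$. For $F=B-A^\star=\Phi-\Delta$ this
gives
\[
 FPF^\top=P+\Delta(\Sigma+P)\Delta^\top\succeq P .
\]
Thus $P\preceq F^jP(F^j)^\top\to0$, so $P=0$ and $\Delta=0$.

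\medskip\noindent
\emph{Step 3: constructing spurious gains.} For $m=1$ every subspace has the
stated form. Let $m\ge2$, and suppose that $\G$ never has a spurious gain. Fix
$\Sigma$. Multiplying the data by $\Sigma^{-1/2}$ preserves spectra and loss
differences. It replaces $\Sigma$ by $I$ and $\G$ by
$\G_\Sigma=\Sigma^{-1/2}\G\Sigma^{1/2}$. We work in these coordinates, and let
$\mathcal P$ be the orthogonal projection onto $\G_\Sigma$. We claim that
\begin{equation}\label{eq:claim}
 v^\top\mathcal P(ww^\top)=0\quad\text{whenever }v\perp w .
\end{equation}
Otherwise there are orthonormal $v,w$ such that $\Delta_0=-\mathcal P(ww^\top)$
satisfies $\Delta_0^\top v\ne0$. For $\epsilon>0$ and $X\in\G_\Sigma$, put
\[
 v_\epsilon=v+\epsilon w/2,\qquad \Phi=\epsilon^{-1}wv_\epsilon^\top,\qquad
 \Delta=\epsilon^2X .
\]
Since $\Phi^2=\Phi/2$, we have
$P=\epsilon^4XX^\top+\frac43\epsilon^2|X^\top v_\epsilon|^2ww^\top$. Therefore
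\[
 \epsilon^{-2}\mathcal P(N)=H(X,\epsilon)
 :=X-\tfrac23|X^\top v_\epsilon|^2\Delta_0
 +\epsilon\,\mathcal P(wv_\epsilon^\top XX^\top).
\]
The map $H$ is polynomial. It vanishes at $(X_0,0)$, where
$X_0=3\Delta_0/(2|\Delta_0^\top v|^2)$. Its derivative in $X$ at that point is
$X\mapsto X-\frac43\langle X_0^\top v,X^\top v\rangle\Delta_0$. This map is the
identity on a hyperplane of $\G_\Sigma$ and sends $\Delta_0$ to $-\Delta_0$, so it
is invertible. The implicit function theorem gives $X_\epsilon\to X_0\ne0$ with
$H(X_\epsilon,\epsilon)=0$.

Take $\Delta=\epsilon^2X_\epsilon$, $A^\star=-\Delta$, $A=-2\Delta$ and
$B=\Phi+A$. Each of $B$, $B-A$ and $B-A^\star$ equals $\Phi+O(\epsilon^2)$. With
$Q=I+(\epsilon^{-1}-1)ww^\top$,
\[
 Q^{-1}\{\Phi+O(\epsilon^2)\}Q=w(v+w/2)^\top+O(\epsilon).
\]
The limit has spectral radius $1/2$, so all three matrices are stable for small
$\epsilon$. By Step~1, $A$ is spurious. This contradiction proves
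\eqref{eq:claim}.

\medskip\noindent
\emph{Step 4: identifying the class.} By \eqref{eq:claim}, the entries
$q_{ij}(w)$ of $\mathcal P(ww^\top)$ are quadratic forms with
$w_1q_{ij}=w_iq_{1j}$. As $m\ge2$, $w_1$ divides $q_{1j}$. Hence $q_{ij}$ is $w_i$
times a linear form that depends only on $j$. By linearity there is a matrix
$\Pi_\Sigma$ with $\mathcal P(S)=S\Pi_\Sigma$ for all symmetric $S$. Thus
$S\Pi_\Sigma\in\G_\Sigma$ and
$S(I-\Pi_\Sigma)\in\G_\Sigma^\perp=\Sigma^{1/2}\G^\perp\Sigma^{-1/2}$. Put
$K_\Sigma=\Sigma^{-1/2}\Pi_\Sigma\Sigma^{-1/2}$. In the original coordinates,
\begin{equation}\label{eq:members}
 SK_\Sigma\in\G,\qquad S(\Sigma-\Sigma K_\Sigma\Sigma)\in\G^\perp
 \qquad\text{for all symmetric }S .
\end{equation}
Products of two symmetric matrices span $\R^{m\times m}$. The orthogonality in
\eqref{eq:members} therefore gives
\[
 (I-K_{\Sigma_2}\Sigma_2)K_{\Sigma_1}^\top=0
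 \qquad\text{for all }\Sigma_1,\Sigma_2\succ0 .
\]
With $\Sigma_1=\Sigma_2=I$, the matrix $\Pi=K_I$ satisfies
$\Pi^\top=\Pi\Pi^\top$, so it is an orthogonal projection. Taking just one of
$\Sigma_1,\Sigma_2$ equal to $I$ gives $K_\Sigma\Sigma\Pi=\Pi$ and
$K_\Sigma=K_\Sigma\Pi$. If $\Sigma$ commutes with $\Pi$, it follows that
$K_\Sigma=\Sigma^{-1}\Pi$. Then \eqref{eq:members} reads
$S\Sigma^{-1}\Pi\in\G$ and $S\Sigma(I-\Pi)\in\G^\perp$.

Choose an orthonormal eigenbasis $(b_j)$ of $\Pi$. Take $\Sigma$ diagonal in this
basis and vary one diagonal entry. This shows that $Sb_jb_j^\top$ lies in $\G$ if
$\Pi b_j=b_j$, and in $\G^\perp$ if $\Pi b_j=0$. Since $Sb_j$ is an arbitrary
vector, $\G=\{X\Pi\}$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:ls}: the least-squares update}
\subsubsection{Proof of Proposition~\ref{prop:lift}}\label{app:lift}
\begin{proof}
Let $O$ stack $Z,ZB,\dots,ZB^{n-1}$. Assumption~\ref{ass:obs}(i) gives
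$z_t=O\lambda_t+o$, where $o$ is a fixed vector with $Jo=0$. By Cayley--Hamilton,
$\ker O$ is invariant under $B$.

Since $JO=Z$ is onto, $\ran O+\ker J=\R^{nm}$. Let $\Pi$ be the projection onto
$\ran O$ along a complement contained in $\ker J$, so that $J\Pi=J$. Let
$\Lambda z$ be the solution $\xi$ of $O\xi=\Pi z$ with the smallest $W_0$-norm.
The map $\Lambda$ is linear, and
\[
 Z\Lambda=J,\qquad |\Lambda O\xi|_{W_0}\le|\xi|_{W_0},\qquad OB\Lambda O=OB .
\]
The last identity holds because $\Lambda O\xi-\xi\in\ker O$. Define $W\succ0$ by
$|z|_W^2=|\Lambda z|_{W_0}^2+|z-\Pi z|^2$. Then $|O\xi|_W\le|\xi|_{W_0}$ and
$|\Lambda z|_{W_0}\le|z|_W$. Define $\Theta_t^\star$ by
\[
 \Theta_t^\star(1,x,d)=o+Oc+OB\Lambda(x-o)+OA_td .
\]
With $\xi=\Lambda(x-z_t)$, we have $Jx=\mu_t+Z\xi$ and
\[
 \Theta_t^\star\psi_t(x)-z_{t+1}
 =O\bigl[B\xi+A_t\{d(y_t,\mu_t+Z\xi)-d(y_t,\mu_t)\}\bigr].
\]
Assumption~\ref{ass:con} and the two norm inequalities give the result.
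\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:local}}\label{app:local}
\begin{proof}
Sums over $s$ run over the earlier dates congruent to $t$ modulo $n$. By
induction, $\Theta_t=(\sum_sY_{s+1}\phi_s^\top)\Gamma_{t-n}^{-1}$. Hence, for every
$W$, the matrix $\Theta_t$ minimises
$Q_t(\Theta)=\kappa|\Theta|_W^2+\sum_s|Y_{s+1}-\Theta\phi_s|_W^2$, and
\[
 Q_t(\Theta)=Q_t(\Theta_t)+|(\Theta-\Theta_t)\Gamma_{t-n}^{1/2}|_W^2 .
\]
Put $e=Y_{t+1}-\Theta_t\phi_t$. At $\Theta=\Theta_{t+n}$ the last term equals
$h_t(1-h_t)|e|_W^2$, and $Y_{t+1}-\Theta_{t+n}\phi_t=(1-h_t)e$. Therefore
$\min Q_{t+n}-\min Q_t=(1-h_t)|e|_W^2$. By convexity,
\[
 |Y_{t+1}-\hat z_{t+1}|_W^2\le(1-h_t)|e|_W^2+h_t|Y_{t+1}-a_t|_W^2 .
\]
Sum over each residue class and bound the final minimum by the value at $\Theta$.
This proves the first claim.

The second follows by summing
$h_t\le-\log(1-h_t)=\log(\det\Gamma_t/\det\Gamma_{t-n})$. For the third, use
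$\Gamma_t^{-1}\phi_t=(1-h_t)\Gamma_{t-n}^{-1}\phi_t$ to write
$\hat z_{t+1}=\sum_sY_{s+1}\phi_s^\top\Gamma_t^{-1}\phi_t$. Since
$\sum_s(\phi_s^\top\Gamma_t^{-1}\phi_t)^2\le h_t\le1$, Cauchy--Schwarz gives the
bound.
\end{proof}

\subsection{Proofs for Section~\ref{sec:policy}: policy regret}
\subsubsection{Proof of Proposition~\ref{prop:transfer}}\label{app:transfer}
\begin{proof}
Write $D_t=\E|\hat z_t-z_t|_W^2$. Since $\E_t[Y_{t+1}-z_{t+1}]=0$, the $t$th term
of the last sum equals $D_{t+1}-\E|\tilde z_{t+1}-z_{t+1}|_W^2$. This is at least
$D_{t+1}-\tau D_t-\beta_t$. Sum over $t$ and discard $D_{T+1}\ge0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:static}}\label{app:static}
\begin{proof}
The last claim of Proposition~\ref{prop:local} gives
$\E|\hat z_t|^2\le(t-1)M^2$, so $\E|\phi_t|^2\le1+tM^2$. The leverage $h_t$ is
$\F_t$-measurable and $\E_t|Y_{t+1}|^2\le M^2$. By Jensen's inequality,
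\begin{equation}\label{eq:energy}
 \E\sum_{t=1}^Th_t|Y_{t+1}|_W^2\le\|W\|M^2nk\log(1+T+M^2T^2).
\end{equation}
By Proposition~\ref{prop:lift}, Proposition~\ref{prop:transfer} applies with
$\tilde z_{t+1}=\Theta^\star\phi_t$ and $\beta_t=0$. Its last sum is bounded by
Proposition~\ref{prop:local} and \eqref{eq:energy}, and its first term is at most
$\|W\|M^2$. Finally,
$\mathsf{KL}(P_{\mu_t},P_{\hat\mu_t})\le L\|W^{-1}\|\,|\hat z_t-z_t|_W^2$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:dynamic}}\label{app:dynamic}
\begin{proof}
Put $\gamma=\log(eT)$ and
$\mathcal L_j(I)=\sum_{t\in I}\E|Y_{t+1}-\hat z^{\,j}_{t+1}|_W^2$. Every level
satisfies $\E|\hat z^{\,j}_{t+1}|^2\le TM^2$. The argument for \eqref{eq:energy}
therefore bounds the leverage term of each block by $C\gamma$.

Let $I$ be a block of level $j\ge1$ with first date $s$. Apply
Proposition~\ref{prop:local} twice: to the matrix that selects
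$\hat z^{\,j-1}_{t+1}$, and to $(\Theta_s^\star,0)$. This gives
\begin{equation}\label{eq:tree}
 \mathcal L_j(I)\le C\gamma+\min\Bigl\{\mathcal L_{j-1}(I),\
 \sum_{t\in I}\E|Y_{t+1}-\Theta_s^\star\phi_t|_W^2\Bigr\}.
\end{equation}
The second bound also holds at level $0$, where $\mathcal L_0(I)\le\|W\|M^2$.

We choose a partition by the splitting rule of Birman and Solomjak~\cite{birman}.
Let $V(I)$ be the variation of the gain within $I$. Starting from the top, split a
block of level $j$ whenever $2^jV(I)^2>\gamma$. Single dates are never split. The
number $N$ of split blocks satisfies
\[
 N\le\sum_j\min\bigl\{2T2^{-j},\,V_T(2^j/\gamma)^{1/2}\bigr\}
 \le CT^{1/3}V_T^{2/3}\gamma^{-1/3}.
\]
Let $s(t)$ be the first date of the final block that contains $t$, and put
$\tilde z_{t+1}=\Theta_{s(t)}^\star\phi_t$. The tree has at most $2N+1$ nodes, so
\eqref{eq:tree} bounds the last sum in Proposition~\ref{prop:transfer} by
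$C(2N+1)\gamma$.

On a final block $I$ we have
$|(\Theta_{s(t)}^\star-\Theta_t^\star)\phi_t|\le\|O\|MV(I)$.
Proposition~\ref{prop:lift} and Young's inequality give
\[
 \E|\tilde z_{t+1}-z_{t+1}|_W^2
 \le\tfrac{1+\tau}2\,\E|\hat z_t-z_t|_W^2+CV(I)^2 .
\]
The last terms sum to at most $C(N+1)\gamma$. Proposition~\ref{prop:transfer} and
Assumption~\ref{ass:obs}(iii) now give $\E R_T\le C(N+1)\gamma$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
\begin{proof}
We use the usual mutual-information argument. Cut $\{1,\dots,T-1\}$ into $N$
blocks of length at least $\ell=\lfloor(T-1)/N\rfloor$. Let the gain equal
$\alpha_i$ on block $i$, and $\alpha_N$ afterwards. Take the $\alpha_i$
independent and uniform on $[0,a]$, where $a\le1/2$.

Given the gains,
$\E[y_{t+1}y_t]=A_t\,\E[\varepsilon_1d(\varepsilon_1,0)]$, and the last factor is
positive. The product $y_{t+1}y_t$ has bounded variance and depends only on
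$\varepsilon_{t-1},\varepsilon_t,\varepsilon_{t+1}$. Block averages therefore
estimate each $\alpha_i$ with mean squared error at most $C/\ell$.

The prior mean of $\E R_T$ is at least the mutual information between
$(\alpha_i)$ and $y_{1:T}$. By independence, this is at least the sum of the
informations about the individual $\alpha_i$. The Gaussian maximum-entropy bound
for the estimation errors shows that the sum is at least
$\frac N2\log(a^2\ell/C_1)$, for a constant $C_1$.

Taking $N=1$ and $a=1/2$ proves the first claim. For the second, take
$N=\lfloor c_0T^{1/3}V^{2/3}\rfloor$, which we may assume is positive, and
$a^2=e^2C_1/\ell$. The bound then equals $N$. For small $c_0$ we have
$\ell\ge T/(4N)$, $a\le1/2$ and
$V_T\le Na\le2e\sqrt{C_1}\,c_0^{3/2}V\le V$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:kalman}: the Kalman filter}\label{app:kalman}
We need three lemmas. The first removes the learner's errors from the leverage.

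\begin{lemma}[Perturbation of leverage]\label{lem:pert}
For $\phi_j,\phi_j^\star\in\R^k$, define
\[
 h_j=\phi_j^\top\Bigl(\kappa I+\sum_{i\le j}\phi_i\phi_i^\top\Bigr)^{-1}\phi_j,
 \qquad
 h_j^\star=\phi_j^{\star\top}\Bigl(\frac\kappa2I
 +\sum_{i\le j}\phi_i^\star\phi_i^{\star\top}\Bigr)^{-1}\phi_j^\star .
\]
Then
$\sum_j(h_j-h_j^\star)_+\le(2k\kappa^{-1}\sum_j|\phi_j-\phi_j^\star|^2)^{1/2}$.
\end{lemma}
\begin{proof}
Put $e_j=\phi_j-\phi_j^\star$, $\chi_j=(\phi_j^\star,e_j)$ and
$S_j=\frac\kappa2I+\sum_{i\le j}\chi_i\chi_i^\top$. Let
\[
 \bar h_j=\chi_j^\top S_j^{-1}\chi_j
 =\sup_{x\ne0}\frac{(x^\top\chi_j)^2}{x^\top S_jx}.
\]
Restricting to $x=(b,b)$ gives $h_j\le\bar h_j$, and restricting to $x=(b,0)$
gives $h_j^\star\le\bar h_j$. Hence
$(h_j-h_j^\star)_+\le\log(1-h_j^\star)-\log(1-\bar h_j)$. Both logarithms
telescope into log-determinants. The determinant of a positive definite block
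matrix is at most the product of the determinants of its diagonal blocks. The sum
is therefore at most $\log\det(I+2\kappa^{-1}\sum_je_je_j^\top)$. Apply
$\log(1+x)\le\sqrt x$ to the eigenvalues, and then Cauchy--Schwarz.
\end{proof}

The second lemma bounds the leverage of a non-explosive Gaussian process.
Polynomials that annihilate the transition matrix are also used in
\cite{tsiamis,ghai}. Here we apply the same polynomial to the Gram matrix, which
reduces the problem to Hotelling's distribution.

\begin{lemma}[Leverage under unit roots]\label{lem:lev}
Let $X_{j+1}=HX_j+\eta_{j+1}$ in $\R^\nu$ for $j\ge1$, where $\rho(H)\le1$, $X_1$
is arbitrary, and the $\eta_j$ are i.i.d.\ centred Gaussian vectors. Let
$\xi_j\in\R^k$ be a fixed linear function of $X_j$. For $\kappa>0$, put
$S=\kappa I+\sum_{i<j}\xi_i\xi_i^\top$. There is $C_0=C_0(\nu,k)$ such that
\[
 \|\xi_j^\top S^{-1}\xi_j\|_r\le C_0r/j
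 \qquad\text{for all integers }r\ge1\text{ and }j\ge C_0r .
\]
\end{lemma}
\begin{proof}
Put $K=2k+4r$, $N=\lfloor j/\{\nu(K+2)\}\rfloor$ and $R=\nu N$. For large $C_0$ we
have $N\ge1$. Let $\theta_1,\dots,\theta_\nu$ be the eigenvalues of $H$, and define
the real polynomial
\[
 \sum_{l=0}^R\pi_lx^{R-l}
 =\prod_{i=1}^\nu\Bigl(x^N-\frac1N\sum_{l=1}^N\theta_i^lx^{N-l}\Bigr).
\]
The $i$th factor vanishes at $\theta_i$, so the polynomial annihilates $H$. Also
$\pi_0=1$ and $\sum_l|\pi_l|\le2^\nu$. Expanding the product writes
$(\pi_l)_{l\ge1}$ as a sum of $2^\nu-1$ convolutions. Each factor in these has
$\ell^1$ norm at most one and $\ell^2$ norm at most $N^{-1/2}$. Hence
$\sum_{l\ge1}\pi_l^2\le4^\nu/N$.

For $i>R$, put $w_i=\sum_{l=0}^R\pi_l\xi_{i-l}$. The contribution of $X_{i-R}$
cancels, so $w_i$ is a fixed linear function of $\eta_{i-R+1},\dots,\eta_i$. For any
scalars $b_i$ we have $|\sum_{i<j}b_i\xi_i|_{S^{-1}}^2\le\sum_ib_i^2$. Therefore
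\begin{equation}\label{eq:split}
 \xi_j^\top S^{-1}\xi_j\le2\cdot4^\nu/N+2w_j^\top S^{-1}w_j .
\end{equation}
For $s=0,\dots,R-1$, let $\Omega_s=\sum_{l=1}^Kw_{j-s-lR}w_{j-s-lR}^\top$. Since
$j\ge(K+2)R$, all these indices lie strictly between $R$ and $j$, and they are
distinct. Young's convolution inequality gives $\sum_s\Omega_s\preceq4^\nu S$.

The $w_i$ share a centred Gaussian law, supported on a subspace of dimension
$k'\le k$. If $k'=0$, the last term of \eqref{eq:split} vanishes. Otherwise each
$\Omega_s$ is a Wishart matrix on that subspace, with $K$ degrees of freedom, and
is independent of $w_j$. With $\dagger$ denoting the pseudo-inverse,
\[
 w_j^\top S^{-1}w_j
 \le\sup_b\sum_s\Bigl(\frac2Rb^\top w_j-4^{-\nu}b^\top\Omega_sb\Bigr)
 \le\frac{4^\nu}{R^2}\sum_sw_j^\top\Omega_s^\dagger w_j .
\]
By Hotelling's theorem, each $w_j^\top\Omega_s^\dagger w_j$ is distributed as a
ratio $\chi^2_{k'}/\chi^2_{K-k'+1}$ of independent variables. Its $r$th moment is
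\[
 \prod_{i=1}^r\frac{k'+2i-2}{K-k'+1-2i}\le1 .
\]
By Minkowski's inequality, the left side of \eqref{eq:split} has $L^r$ norm at
most $4^{\nu+1}/N$. Since $N\ge j/\{2\nu(K+2)\}$, the claim follows.
\end{proof}

Call a non-negative random variable \emph{tame} if its $L^r$ norm is at most
$Cr^C$ for all integers $r\ge1$. For a family, the constant must be common. Sums
and products of a fixed number of tame variables are tame.

\begin{lemma}[Maxima]\label{lem:max}
If $(X_t)$ is tame and $\|X_t\|_r\le C_0r$ whenever $t\ge C_0r$, then
$\sup_{t\ge1}X_t/\log(et)$ is tame.
\end{lemma}
\begin{proof}
Fix $r$. Put $\bar X_t=X_t/\log(et)$ and
$r_t=r+\lceil2\log t\rceil\le2r\log(et)$. Choose $C_1$ so that $t\ge C_1r$ implies
$t\ge C_0r_t$. For these $t$ we have $\|\bar X_t\|_{r_t}\le2C_0r$, and so
\[
 \E\bigl[\bar X_t^r\,\mathbf 1\{\bar X_t>2eC_0r\}\bigr]
 \le(2C_0r)^re^{r-r_t}\le(2C_0r)^rt^{-2}.
\]
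The supremum over these dates thus has $L^r$ norm at most $Cr$. At most $C_1r$
dates remain, and each contributes at most $Cr^C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kalman}]
\emph{Step 1: the true filter.} As before, $z_t=O\lambda_t+o$. The space $\ker O$
is invariant under $B-AZ$. Hence $F=O(B-AZ)O^\dagger$ satisfies $FO=O(B-AZ)$ and
$F^j=O(B-AZ)^jO^\dagger$ for $j\ge1$. It follows that $\rho(F)<1$ and
\[
 z_{t+1}=o+Oc+F(z_t-o)+OAy_t .
\]
Put $\delta_t=\hat z_t-z_t$. The vector $(1,\hat z_t,y_t)$ is a fixed linear
function of $\phi_t$, so there is a matrix $\Theta^\star$ with
$\Theta^\star\phi_t=z_{t+1}+F\delta_t$. Let $W=\sum_{j\ge0}(F^j)^\top F^j$, so that
$W-F^\top WF=I$.

Put $\phi_t^\star=\psi_t(z_t)=(1,z_t,\varepsilon_t)$. Then
$|\phi_t-\phi_t^\star|^2\le2|\delta_t|^2$. Both $\phi_t^\star$ and $\omega_t$ are
linear functions of $X_t=(1,\lambda_t,y_t,\dots,y_{t-n+1})$. Since
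$\lambda_{t+1}=c+(B-AZ)\lambda_t+Ay_t$ and
$y_{t+1}=Z\lambda_{t+1}+\varepsilon_{t+1}$, the vector $X_t$ follows a linear
Gaussian recursion. Its non-zero eigenvalues are $1$ and the non-zero eigenvalues
of $B$. Lemma~\ref{lem:lev} therefore applies along each residue class modulo $n$,
from any starting date.

\medskip\noindent
\emph{Step 2: the anchor.} By Cayley--Hamilton, there is a matrix $\Psi$ such
that, for $t\ge n$, $\zeta_t=Y_{t+1}-\Psi\omega_t$ is a fixed linear function of
$\varepsilon_{t-n+1},\dots,\varepsilon_{t+n}$. The same formula defines Gaussian
vectors $\zeta_t$ for $t<n$. From \eqref{eq:anchor},
\[
 a_t-\Psi\omega_t
 =\Bigl(\sum_{s\in I_t}\zeta_s\omega_s^\top-\Psi\Bigr)U_t^{-1}\omega_t .
\]
Put $q_t=\omega_t^\top U_t^{-1}\omega_t$ and
$\Xi=\sup_{t\ge1}t^{-1}(\|\Psi\|^2+\sum_{s\le t}|\zeta_s|^2)$. Cauchy--Schwarz
gives
\[
 G_t:=|Y_{t+1}-a_t|^2\le2|\zeta_t|^2+2\,\Xi\,tq_t .
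\]
The dominated ergodic theorem states that, for a stationary sequence and $r>1$,
the supremum of the running averages has $L^r$ norm at most $r/(r-1)$ times that
of one term. Since $\||\zeta_t|^2\|_r\le Cr$, the variable $\Xi$ is tame.

Lemma~\ref{lem:lev} gives $\|tq_t\|_r\le Cr$ for $t\ge Cr$. For $t<Cr$, use
$q_t\le|\omega_t|^2$. The vector $\omega_t$ is Gaussian with
$\E|\omega_t|^2\le Ct^C$, so $\|tq_t\|_r\le Cr^C$. Thus Lemma~\ref{lem:max} applies
to $tq_t$ and to $|\zeta_t|^2$. With $G_0=|Y_1|^2$, we conclude that
\begin{equation}\label{eq:tame}
 (G_t)_{t\ge0}\quad\text{and}\quad G^*=\sup_{t\ge1}G_t/\log(et)
 \quad\text{are tame.}
\end{equation}

\medskip\noindent
\emph{Step 3: a martingale bound.} The vector $v_{t+1}=Y_{t+1}-z_{t+1}$ is
$\F_{t+n}$-measurable and independent of $\F_t$. It is centred Gaussian, with
covariance at most $\sigma^2I$ for some $\sigma$. Let $g_t$ be $\F_t$-measurable
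and let $\theta>0$. Along a residue class, the running products of
$\exp(\theta g_t^\top v_{t+1}-\theta^2\sigma^2|g_t|^2/2)$ form a supermartingale.
Apply Markov's inequality in each class. For each fixed $\epsilon>0$ and each
finite interval of dates, this gives
\begin{equation}\label{eq:mart}
 \sum_tg_t^\top v_{t+1}\le\epsilon\sum_t|g_t|^2+\Upsilon,\qquad
 \Upsilon\ge0,\quad \|\Upsilon\|_r\le C_\epsilon r .
\end{equation}

\medskip\noindent
\emph{Step 4: one epoch.} Fix $i$, and put $\kappa=2^i$ and
$D=\sum_{T_i\le t<T_{i+1}}|\delta_t|^2$. Note that $\log(eT_{i+1})\le3\kappa$. The
sums below run over $T_i\le t\le T_{i+1}-2$. By Step~1,
\begin{align*}
 &|Y_{t+1}-\hat z_{t+1}|_W^2-|Y_{t+1}-\Theta^\star\phi_t|_W^2\\
 &\qquad=|\delta_{t+1}|_W^2-|\delta_t|_W^2+|\delta_t|^2-g_t^\top v_{t+1},
\end{align*}
where $g_t=2W(\delta_{t+1}-F\delta_t)$ and $\sum_t|g_t|^2\le CD$. Sum this identity
and use $W\succeq I$, Proposition~\ref{prop:local} and \eqref{eq:mart}. We obtain
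\begin{equation}\label{eq:epoch}
 D\le|\delta_{T_i}|_W^2+n\kappa|\Theta^\star|_W^2
 +\|W\|\sum_th_tG_t+D/4+\Upsilon .
\end{equation}
Apply Lemma~\ref{lem:pert} to each residue class within the epoch. Since
$G_t\le3\kappa G^*$,
\begin{align*}
 \|W\|\sum_th_tG_t&\le C\sum_th_t^\star G_t+CG^*\sqrt{\kappa D}\\
 &\le C\sum_th_t^\star G_t+C\kappa(G^*)^2+D/4 .
\end{align*}
Substituting into \eqref{eq:epoch} gives
\[
 D\le C\Bigl\{|\delta_{T_i}|^2+\kappa+\kappa(G^*)^2
 +\sum_th_t^\star G_t+\Upsilon\Bigr\}.
\]
The restart rule gives $|\delta_{T_i}|^2\le2G_{T_i-1}+2|v_{T_i}|^2$, which is tame.
Suppose that $t$ is the $j$th date of its class within the epoch. Then
$\|h_t^\star\|_r\le Cr/j$. For $j\ge C_0r$ this follows from Lemma~\ref{lem:lev},
and otherwise from $h_t^\star\le1$. By \eqref{eq:tame},
\[
 \Bigl\|\sum_th_t^\star G_t\Bigr\|_r
 \le\sum_t\|h_t^\star\|_{2r}\|G_t\|_{2r}\le Cr^C\kappa .
\]
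Hence $\|D\|_r\le Cr^C2^i$.

\medskip\noindent
\emph{Step 5: summing the epochs.} The numbers $2^i$ with $T_i\le T$ sum to at most
$C\log(eT)$. Since $\hat\mu_t-\mu_t=J\delta_t$, the moment bound follows. The
regret equals $\sum_t|J\delta_t|^2-2\sum_t\varepsilon_t^\top J\delta_t$, and the
second sum has mean zero. Since $\varepsilon_t=Jv_t$, inequality \eqref{eq:mart}
bounds the regret by $2\sum_t|J\delta_t|^2$ plus a tame variable. Markov's
inequality with $r=\lceil\log(1/\delta)\rceil$ gives the probability bound.
\end{proof}

\end{document}
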